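\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\epsilon}{\varepsilon}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Stability of Weak Martingale Optimal Transport\\ over Brownian Couplings in Every Dimension}
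\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak martingale optimal transport (WMOT) is stable with respect to its marginals on the real line, but not in higher dimension. On the line, the martingale couplings are exactly the couplings obtained by stopping a Brownian motion in a uniformly integrable way.

We show that, in this formulation, the stability theorem of Beiglb\"ock, Jourdain, Margheriti and Pammer extends to every dimension under an explicit condition on the second marginals. The condition is void on the line, and it is also necessary when the limit is non-degenerate. For the convergence of the values, convexity of the cost is needed only at the atoms of the limiting first marginal. If the marginals converge in total variation, then no condition is needed, the couplings can be approximated in total variation, and stability extends to lower semicontinuous payoffs. The last two statements strengthen the theorem on the line as well.
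\end{abstract}

\section{Introduction}

\subsection{Overview}

Martingale optimal transport (MOT) optimises over martingales with given initial and terminal laws. In its weak version (WMOT), modelled on the weak transport costs of \cite{GRST}, the cost may depend non-linearly on the conditional law of the terminal value. In practice the marginals come from market data or from a discretisation, so one wants values and optimisers to depend continuously on them.

On the real line this was proved for MOT by Backhoff-Veraguas and Pammer \cite{BP} and by Wiesel \cite{Wi}. Beiglb\"ock, Jourdain, Margheriti and Pammer \cite{BJMP} proved it for WMOT, using their approximation theorem \cite{BJMPa}. Their result has since been extended to problems with an additional information parameter by Jourdain and Pammer \cite{JP}, and to supermartingales by Deng, Guo and Norgilas \cite{DGN}.

In dimension $d\ge2$, Br\"uckerhoff and Juillet \cite{BJ} showed that MOT is unstable. According to Beiglb\"ock, Hasenbichler and Pammer \cite[Theorem 1.5]{BHP}, even convergence of the marginals in total variation does not help. The positive results known to us assume a strong form of irreducibility. Mattesini and Wiesel \cite{MW} require martingale couplings which are uniformly comparable to the product measure, Ercan \cite{Er} requires a positive product component, and \cite[Proposition 2.6]{BHP} treats stretched Brownian motion under strict irreducibility.

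Martingale couplings on the line have a second natural extension to $\R^d$. By Skorokhod's theorem they are the laws of $(B_0,B_\tau)$ for uniformly integrable stopped Brownian motions, and this description makes sense in any dimension. It leads to the Brownian martingale transport of Ghoussoub, Kim, Lim and Palmer \cite{GKL,GKP}, see also \cite{BCH}. We prove that the theorem of \cite{BJMP} extends to this setting without any irreducibility assumption, and we determine along which sequences of marginals it holds.

\subsection{Brownian framework and main result}

Let $\cP^1(\R^d)$ be the space of probability measures with finite first moment, endowed with the Wasserstein distance $\W_1$. Let $B$ be a $d$-dimensional Brownian motion with integrable initial value, relative to a filtration $(\cF_t)$ satisfying the usual conditions. A stopping time $\tau$ is \emph{admissible} if it is finite and $(B_{t\wedge\tau})_{t\ge0}$ is uniformly integrable. If moreover $B_0\sim\mu$ and $B_\tau\sim\nu$, we call $(B,\tau)$ an \emph{embedding} of $(\mu,\nu)$. The set of \emph{Brownian couplings} is
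\[
\Pi_B(\mu,\nu):=\{\Law(B_0,B_\tau)\colon (B,\tau)\text{ is an embedding of }(\mu,\nu)\},
\]
and we write $\mu\le_B\nu$ if it is not empty. With $\pi(dx,dy)=\mu(dx)\,\pi_x(dy)$, we consider
\begin{equation}\label{eq:V}
V^B_C(\mu,\nu):=\inf_{\pi\in\Pi_B(\mu,\nu)}\int C(x,\pi_x)\,\mu(dx).
\end{equation}
When $C(x,p)=\int c(x,y)\,p(dy)$ we write $V^B_c$.

For $d=1$, applying an explicit solution of the Skorokhod problem \cite{Ob} conditionally on $B_0$ shows that $\Pi_B(\mu,\nu)$ is the set of all martingale couplings. Thus $\le_B$ is the convex order and \eqref{eq:V} is the WMOT problem of \cite{BJMP}. For $d\ge2$, Brownian couplings form a proper subclass of the martingale couplings, and our results concern this subclass.

Let $\gamma_s$ denote the centred Gaussian law with covariance $sI_d$, as well as its density. We define the short-range potential of $\nu$ and its truncated energy by
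\[
G_t\nu(x):=\int_0^te^{-s}(\gamma_s*\nu)(x)\,ds,\qquad \cI_t(\nu):=\int 1\wedge G_t\nu\,d\nu .
\]
The relevant condition on a sequence $(\nu^k)$ of second marginals is
\begin{equation}\label{E}\tag{E}
\lim_{t\downarrow0}\,\limsup_{k\to\infty}\,\cI_t(\nu^k)=0 .
\end{equation}

\begin{theorem}[Stability]\label{thm:main}
Let $d\ge1$ and let $C:\R^d\times\cP^1(\R^d)\to\R$ be continuous, with
\begin{equation}\label{eq:growth1}
|C(x,p)|\le K\Big(1+|x|+\int|y|\,p(dy)\Big)
\end{equation}
for some constant $K$. Let $\mu^k\le_B\nu^k$ converge in $\cP^1(\R^d)$ to $\mu$ and $\nu$, and assume \eqref{E}. If $C(x,\cdot)$ is convex for every atom $x$ of $\mu$, then
\[
\lim_{k\to\infty}V^B_C(\mu^k,\nu^k)=V^B_C(\mu,\nu).
\]
If $C(x,\cdot)$ is convex for every $x$, then each $V^B_C(\mu^k,\nu^k)$ is attained, and the weak accumulation points of any sequence of minimisers are optimal for $V^B_C(\mu,\nu)$.
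\end{theorem}

Condition \eqref{E} does not involve the first marginals and is easy to check.

\begin{proposition}\label{prop:criteria}
Let $\nu^k\to\nu$ in $\cP^1(\R^d)$. Each of the following implies \eqref{E}:
\begin{enumerate}[(a)]
\item $d=1$;
\item $d\ge2$, and there are $K$ and $a>d-2$ such that $\nu^k(\{y\colon|y-x|\le r\})\le Kr^a$ for all $k,x,r$;
\item $\nu$ charges no polar set and $\nu^k\to\nu$ strongly, that is $\nu^k(A)\to\nu(A)$ for every Borel set $A$;
\item the $\nu^k$ have uniformly integrable Lebesgue densities.
\end{enumerate}
\end{proposition}

By (a), Theorem \ref{thm:main} contains the martingale part of \cite[Theorem 1.1]{BJMP}. Likewise, Theorem \ref{thm:full} below contains the martingale part of the more general \cite[Theorem 2.8]{BJMP}.

The proof does not rely on the one-dimensional theory or on irreducible components. Given a stopping time with almost the right target law, we shorten it until its occupation measure lies below the one prescribed by the new marginals, and then extend it to reach the new target exactly. The main step, Proposition \ref{prop:trunc}, bounds the time lost in the shortening. To weaken convexity we use the relaxation introduced for weak transport by Acciaio, Beiglb\"ock and Pammer \cite{ABP}. On the line, continuity of the relaxed martingale problem is due to \cite[Proposition 2.6]{JP}.

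\subsection{Necessity of the condition}

If $\mu^k=\nu^k$, or if $\mu^k$ is a Dirac mass, there is only one Brownian coupling and stability holds trivially. Under a non-degeneracy assumption which excludes such cases, \eqref{E} characterises stability.

\begin{theorem}[Necessity]\label{thm:nec}
Let $d\ge2$ and let $\mu^k\le_B\nu^k$ converge in $\cP^1(\R^d)$ to $\mu$ and $\nu$. Assume that $\mu$ has no atoms and that some element of $\Pi_B(\mu,\nu)$ gives no mass to the diagonal. The following are equivalent:
\begin{enumerate}[(i)]
\item condition \eqref{E} holds;
\item every $\pi\in\Pi_B(\mu,\nu)$ is a limit of couplings $\pi^k\in\Pi_B(\mu^k,\nu^k)$ in the adapted Wasserstein distance $\mathcal{AW}_1$;
\item $V^B_C(\mu^k,\nu^k)\to V^B_C(\mu,\nu)$ for every continuous $C$ satisfying \eqref{eq:growth1};
\item $V^B_c(\mu^k,\nu^k)\to V^B_c(\mu,\nu)$ for every bounded Lipschitz $c$.
\end{enumerate}
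\end{theorem}

The assumption on the diagonal holds for instance if $\mu\perp\nu$ or $\nu=\gamma_t*\mu$. The form of \eqref{E} was suggested by the theory of perforated domains \cite{CM,BCJ}, where hitting times of many small obstacles converge to randomised stopping times.

\begin{remark}
The exponent in Proposition \ref{prop:criteria}(b) is sharp. Let $\eta^k=\xi^k\otimes\mathcal N(0,2I_{d-2})$, where the $\xi^k$ are finitely supported and converge to $\mathcal N(0,2I_2)$ in $\cP^1(\R^2)$. Then $\mu^k=\frac12(\gamma_1+\eta^k)\le_B\nu^k=\frac12(\gamma_3+\eta^k)$, and the bound in (b) holds with $a=d-2$. The limits $\frac12(\gamma_1+\gamma_2)$ and $\frac12(\gamma_2+\gamma_3)$ are joined by $\tau=1$, so Theorem \ref{thm:nec} applies. But $G_t\eta^k=\infty$ holds $\eta^k$-a.e., so $\cI_t(\nu^k)\ge\frac12$.
\end{remark}

\subsection{Discontinuous costs}

Digital payoffs are not covered by \cite{BJMP}, and they are in fact unstable under $\W_1$-convergence: take $c=\1_{\{x\ne y\}}$, $\mu^k=\delta_0$ and $\nu^k=\gamma_{1/k}$. Stability is restored by convergence in the distance $\TV(p,q)=\sup_A|p(A)-q(A)|$.

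\begin{theorem}[Total variation]\label{thm:TV}
Let $d\ge1$ and let $\mu^k\le_B\nu^k$ converge to $\mu$ and $\nu$ both in $\cP^1(\R^d)$ and in total variation. Then every $\pi\in\Pi_B(\mu,\nu)$ is a limit in total variation of couplings $\pi^k\in\Pi_B(\mu^k,\nu^k)$.

Consequently $\limsup_kV^B_c(\mu^k,\nu^k)\le V^B_c(\mu,\nu)$ for every Borel $c$ of at most linear growth. If $c$ is also lower semicontinuous in $y$, then $V^B_c(\mu^k,\nu^k)\to V^B_c(\mu,\nu)$.
\end{theorem}

Condition \eqref{E} is not assumed here. For general martingale couplings in dimension $d\ge2$ the first assertion is false, even with weak convergence in the conclusion \cite[Theorem 1.5]{BHP}. Lower semicontinuity cannot be dropped from the last assertion, as shown by $c=\1_{\{x=y\}}$, $\mu^k=\gamma_1$ and $\nu^k=\gamma_{1+1/k}$.

\subsection{Organization of the paper}

Section \ref{sec:results} fixes the notation and gives the approximation and stability theorems in their general form. They are proved in Subsections \ref{sec:corr} and \ref{sec:stab}. Subsection \ref{sec:TV} treats total variation and Subsection \ref{sec:nec} the necessity of \eqref{E}. The Appendix contains basic lemmas on embeddings and the proof of Proposition \ref{prop:criteria}.

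\section{Notation and general stability result}\label{sec:results}

\subsection{Weighted and adapted topologies}

We use the topologies of \cite[Section 2]{BJMP}. Let $\cX,\cY$ be Polish subspaces of $\R^d$, and let $f:\cX\to[1,\infty)$ and $g:\cY\to[1,\infty)$ be continuous with $f,g\ge|\cdot|$. The space $\cP_g(\cY)$ consists of the probability measures $p$ with $p(g):=\int g\,dp<\infty$. Convergence in it means weak convergence together with convergence of $p(g)$, and it implies convergence in $\cP^1(\R^d)$. We also set $\|p-q\|_g:=|p-q|(g)$.

For $\pi=\mu\otimes\pi_x$ let $J(\pi):=\mu(dx)\,\delta_{\pi_x}(dp)$. Couplings $\pi^k$ converge to $\pi$ in $\mathcal{AW}_{f\oplus g}$ if $J(\pi^k)\to J(\pi)$ weakly and the marginals converge in $\cP_f(\cX)$ and $\cP_g(\cY)$. For $\cX=\cY=\R^d$ and $f=g=1+|\cdot|$ this is convergence in $\mathcal{AW}_1$. Since $\cX\times\cP(\cY)$ is a topological subspace of $\R^d\times\cP(\R^d)$, weak convergence of measures carried by it may be checked in the larger space.

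Costs will be Borel maps $C:\cX\times\cP_g(\cY)\to\R$ such that
\begin{equation}\label{eq:growth}
|C(x,p)|\le K\big(f(x)+p(g)\big).
\end{equation}
The following lemma combines \cite[Lemmas A.2, A.10 and A.11]{BJMP}, which hold on arbitrary Polish spaces.

\begin{lemma}\label{lem:lsc}
Let $C$ satisfy \eqref{eq:growth}. Let $P^k\to P$ weakly on $\cX\times\cP(\cY)$, and suppose that the integrals of $f(x)+p(g)$ under $P^k$ converge to the integral under $P$, all of them being finite. Then $P(C)\le\liminf_kP^k(C)$ in each of two cases: if $C$ is lower semicontinuous, or if $C$ is lower semicontinuous in $p$ and the first marginals converge strongly.
\end{lemma}

We say that $C$ is \emph{(strictly) convex at $x$} if $C(x,\cdot)$ is (strictly) convex on the set of measures with barycentre $x$. If $C(x,\cdot)$ is also lower semicontinuous, Jensen's inequality $C(x,\E L)\le\E\,C(x,L)$ holds for random elements $L$ of this set with $\E L(g)<\infty$. In the strictly convex case it is strict unless $L$ is deterministic. This is \cite[Proposition A.9]{BJMP}, whose proof evaluates the cost only at mixtures of values of $L$.

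\subsection{Potentials and occupation measures}

Write $G:=G_\infty$ and $\kappa:=G\delta_0$, and identify a function $h$ with the measure $h\,dx$. A Borel set is \emph{polar} if Brownian motion, from any starting point, a.s.\ avoids it at all positive times. We use the following classical facts, see \cite{Do,PS} for (P1), (P2) and \cite[Section 2.6]{AH} for (P3).
\begin{enumerate}[label=(P\arabic*)]
\item The kernel $\kappa$ is positive, radially nonincreasing and $O(e^{-|x|})$ at infinity, with $\int\kappa=1$ and $\nabla\kappa\in L^1$. For bounded Borel $h$, the function $u=Gh$ is $\|\nabla\kappa\|_1\|h\|_\infty$-Lipschitz, and the processes $e^{-t}u(B_t)+\int_0^te^{-s}h(B_s)\,ds$ and $u(B_t)+\int_0^t(h-u)(B_s)\,ds$ are martingales.
\item If $\lambda\ge0$ and $G\lambda$ is locally integrable, then $\{G\lambda=\infty\}$ is polar, and $t\mapsto G\lambda(B_t)$ is a.s.\ continuous from $[0,\infty)$ to $[0,\infty]$. If $\lambda$ is a probability measure, $(e^{-t}G\lambda(B_t))_{t>0}$ is a supermartingale whose mean at time $t$ is at most $\gamma_t(0)$.
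\item (Ugaheri's principle.) For finite $\lambda\ge0$ we have $\sup_{\R^d}G_t\lambda\le Q_d\sup_{\supp\lambda}G_t\lambda$, where $Q_d$ depends only on $d$.
\end{enumerate}
For finite $\lambda$ the semigroup property gives
\begin{equation}\label{eq:split}
G\lambda=G_t\lambda+e^{-t}\gamma_t*G\lambda,
\end{equation}
and the last term is bounded and continuous.

The \emph{occupation measure} of a stopping time $\tau$ is $m_\tau(h):=\E\int_0^\tau h(B_t)\,dt$. We set
\[
\phi(x):=\sqrt{1+|x|^2},\qquad w(x):=\tfrac12\Delta\phi(x)=\frac{d+(d-1)|x|^2}{2\phi(x)^3}>0,
\]
and let $\mathcal T$ be the class of Lipschitz $C^2$ functions $\psi$ for which $\Delta\psi/w$ is bounded. By Lemma \ref{lem:basic} below, every embedding of $(\mu,\nu)$ satisfies $m_\tau(w)<\infty$ and
\begin{equation}\label{eq:ito}
m_\tau(\tfrac12\Delta\psi)=\nu(\psi)-\mu(\psi),\qquad\psi\in\mathcal T.
\end{equation}

We freely enlarge the probability space and $\cF_0$ by independent uniform variables on $(0,1)$, generically denoted by $\Theta$. A \emph{labelled embedding} $(L,B,\tau)$ is an embedding together with an $\cF_0$-measurable random probability measure $L$ such that $\Law(B_\tau\mid B_0,L)=L$. Then $L$ has barycentre $B_0$ and $\E[L\mid B_0]=\pi_{B_0}$, where $\pi=\Law(B_0,B_\tau)$. The choice $L=\pi_{B_0}$ is always possible.

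\subsection{Approximation and stability}

Our basic result states that a small error in the target law can be repaired by a small change of the stopping time.

\begin{theorem}[Correction]\label{thm:corr}
Let $(B^k,\sigma_k)$ be embeddings of $(\mu^k,\eta^k)$ and let $\mu^k\le_B\nu^k$. Assume that $(\eta^k)$ and $(\nu^k)$ have the same limit in $\cP^1(\R^d)$ and that $(\nu^k)$ satisfies \eqref{E}. Then there are embeddings $(B^k,\tau_k)$ of $(\mu^k,\nu^k)$ such that $\tau_k-\sigma_k\to0$ in probability and $\E|B^k_{\tau_k}-B^k_{\sigma_k}|\to0$.
\end{theorem}

For $d=1$, part (a) of the next statement is the main theorem of \cite{BJMPa}.

\begin{theorem}[Approximation]\label{thm:approx}
Let $\mu^k\le_B\nu^k$ converge in $\cP^1(\R^d)$ to $\mu$ and $\nu$, and assume \eqref{E}.
\begin{enumerate}[(a)]
\item For every $\pi\in\Pi_B(\mu,\nu)$ there are $\pi^k\in\Pi_B(\mu^k,\nu^k)$ with $J(\pi^k)\to J(\pi)$ weakly.
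\item Let $(L,B,\tau)$ be a labelled embedding of $(\mu,\nu)$ such that $L$ is a.s.\ constant on $\{B_0=x\}$ for each atom $x$ of $\mu$. Then there are $\pi^n\in\Pi_B(\mu,\nu)$ with $J(\pi^n)\to\Law(B_0,L)$ weakly.
\end{enumerate}
\end{theorem}

\begin{theorem}[Stability]\label{thm:full}
Let $C$ be Borel and satisfy \eqref{eq:growth}. Let $\mu^k\le_B\nu^k$ converge to $\mu$ and $\nu$ in $\cP_f(\cX)$ and $\cP_g(\cY)$. Assume one of the following:
\begin{enumerate}[(A)]
\item \eqref{E} holds and $C$ is continuous;
\item \eqref{E} holds, $C$ is continuous in $p$, and $\mu^k\to\mu$ strongly;
\item both marginals converge in total variation, and each $C(x,\cdot)$ is lower semicontinuous on $\cP_g(\cY)$ and continuous for $\|\cdot\|_g$.
\end{enumerate}
If $C$ is convex at every $x$, then
\begin{equation}\label{eq:values}
V^B_C(\mu^k,\nu^k)\longrightarrow V^B_C(\mu,\nu),
\end{equation}
minimisers $\pi^{k,*}$ exist, and their weak accumulation points are optimal for $V^B_C(\mu,\nu)$. If $C$ is strictly convex at every $x$, then $\pi^{k,*}$ converges in $\mathcal{AW}_{f\oplus g}$ to the unique minimiser. Under (A) or (B), \eqref{eq:values} holds as soon as $C$ is convex at the atoms of $\mu$.
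\end{theorem}

Theorem \ref{thm:main} is case (A) with $\cX=\cY=\R^d$ and $f=g=1+|\cdot|$.

\section{Proofs}

\subsection{Proof of the correction theorem}\label{sec:corr}

For $R>0$ let $D_R:=\{|x|\le R\}$, and let $\cH_R$ be the set of bounded Borel functions $h\ge0$ which vanish outside $D_R$ and satisfy $Gh\le1$. For $h\in\cH_R$ and stopping times $\rho,\sigma$ with $\sigma<\infty$, optional sampling of the first martingale in (P1) at $\rho\wedge\sigma$ and $\sigma$ gives
\begin{equation}\label{eq:dynkin}
\E\Big[\big(Gh(B_\rho)-e^{-(\sigma-\rho)}\big)\1_{\{\rho<\sigma\}}\Big]\le\E\int_{\rho\wedge\sigma}^\sigma h(B_t)\,dt .
\end{equation}

\begin{proposition}\label{prop:trunc}
Let $\sigma$ be an admissible stopping time, $m$ a locally finite positive measure and $R>0$. Set
\[
\sigma^R:=\sigma\wedge\inf\{t\colon|B_t|\ge R\},\qquad\delta:=\sup_{h\in\cH_R}\big(m_\sigma(h)-m(h)\big).
\]
Then there is a stopping time $S\le\sigma^R$ such that $m_S\le m$ and $\E[1-e^{-(\sigma^R-S)}]\le\delta$.
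\end{proposition}

\begin{proof}
\emph{Step 1: one test function.} Let $\mathcal C$ be the cone of all bounded Borel $h\ge0$ vanishing outside $D_R$. Fix $h\in\mathcal C$ and $\epsilon\in(0,1)$. We construct a stopping time $S\le\sigma^R$ with
\begin{equation}\label{eq:onetest}
m_S(h)-m(h)+\E\big[1-e^{-(\sigma^R-S)}\big]\le\delta+\epsilon .
\end{equation}
Let $\beta:\R\to[0,1]$ be continuous, equal to $1$ on $(-\infty,1-\epsilon]$ and to $0$ on $[1,\infty)$. By (P1), the map $v\mapsto G(h\beta(v))|_{D_R}$ sends the space of continuous functions on $D_R$ continuously into a bounded set of equi-Lipschitz functions. By Schauder's theorem it has a fixed point. Hence there is a continuous function $u$ on $\R^d$ with
\[
u=G\tilde h,\qquad\tilde h:=h\beta(u).
\]
Let $\rho$ be the entrance time into the closed set $\{u\le1\}$. Since $\tilde h(B_t)=0$ for $t<\rho$, (P1) gives $u(x)=\E_x[e^{-\rho}u(B_\rho)\1_{\{\rho<\infty\}}]\le1$. Thus $\tilde h\in\cH_R$.

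Put $S:=\sigma^R\wedge\inf\{t\colon u(B_t)\ge1-\epsilon\}$. For $t<S$ we have $\tilde h(B_t)=h(B_t)$, and $u(B_S)\ge1-\epsilon$ on $\{S<\sigma^R\}$. By \eqref{eq:dynkin},
\[
m_S(h)+\E\big[1-e^{-(\sigma^R-S)}\big]\le m_{\sigma^R}(\tilde h)+\epsilon\le m(\tilde h)+\delta+\epsilon .
\]
As $\tilde h\le h$, this proves \eqref{eq:onetest}.

\emph{Step 2: all test functions at once.} Let $\mathbb Q$ be the restriction of $\PP\otimes dt$ to $\{t<\sigma^R\}$. It is a finite measure because $\E\sigma^R\le R^2/d$. Let $\mathcal Z\subset L^2(\mathbb Q)$ be the set of adapted, right-continuous, nonincreasing, $[0,1]$-valued processes which vanish from time $\sigma^R$ on. This set is convex and bounded. It is also closed: if $Z^n\in\mathcal Z$ converges $\mathbb Q$-a.e., then $\lim_{s\downarrow t}\limsup_nZ^n_s$ is a version of the limit which lies in $\mathcal Z$. Hence $\mathcal Z$ is weakly compact. The function
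\[
\Phi(Z,h):=\int\Big(Z_t\,h(B_t)+(1-Z_t)\,e^{-(\sigma^R-t)}\Big)\,d\mathbb Q-m(h)
\]
is affine and weakly continuous in $Z\in\mathcal Z$, and affine in $h\in\mathcal C$. For $Z_t=\1_{\{t<S\}}$ it equals the left-hand side of \eqref{eq:onetest}, so $\sup_h\min_Z\Phi\le\delta$. By the minimax theorem \cite{Fan} there is $Z\in\mathcal Z$ with $\Phi(Z,h)\le\delta$ for all $h\in\mathcal C$.

Set $S:=\inf\{t\colon Z_t\le\Theta\}$. Then $S\le\sigma^R$ and $\{S>t\}=\{Z_t>\Theta\}$. Integrating out $\Theta$ shows that this $S$ satisfies \eqref{eq:onetest} with $\epsilon=0$ for every $h\in\mathcal C$. Taking $h=0$ gives the bound on $\sigma^R-S$. Replacing $h$ by $nh$ and letting $n\to\infty$ gives $m_S(h)\le m(h)$. Since $m_S$ is carried by $D_R$, we obtain $m_S\le m$.
\end{proof}

We now estimate $\delta$ in terms of the marginals.

\begin{lemma}\label{lem:occ}
For each $R>0$ there is a constant $K_R$, depending only on $R$ and $d$, such that the following holds for every $h\in\cH_R$.
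\begin{enumerate}[(a)]
\item $\int h\,dx\le K_R$.
\item All embeddings of a pair $(\mu,\nu)$ have the same occupation measure $m=m_{\mu,\nu}$. The potential $Gm$ is locally integrable, and $m$ has the density $Gm+G\mu-G\nu$.
\item If $\mu\le_B\eta$ and $\mu\le_B\nu$, then for every $t>0$
\[
m_{\mu,\eta}(h)-m_{\mu,\nu}(h)\le(K_R+t^{-1/2})\,\W_1(\eta,\nu)+\cI_t(\nu)+\sqrt{K_R\,\cI_t(\nu)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u=Gh$. Part (a) follows from $1\ge u(0)\ge\inf_{D_R}\kappa\cdot\int h\,dx$. Together with $u\le1$ and (P1), it gives $u(x)\le K_Re^{-|x|}$ after enlarging $K_R$. Let $\psi$ be the convolution of $u$ with the fundamental solution of $\frac12\Delta$. As $u$ is Lipschitz, $\psi$ is $C^2$ and $\frac12\Delta\psi=u$. Moreover $|\nabla\psi(x)|\le c_d\int|x-y|^{1-d}u(y)\,dy\le K_R$, enlarging $K_R$ once more. So $\psi\in\mathcal T$. For an embedding of $(\mu,\nu)$ we have $m_\tau(u)<\infty$, and the second martingale in (P1) together with \eqref{eq:ito} yields
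\begin{equation}\label{eq:occ}
m_\tau(h)=m_\tau(u)+\mu(u)-\nu(u)=(\nu-\mu)(\psi-u).
\end{equation}
Every bounded, compactly supported, nonnegative Borel function is a multiple of an element of some $\cH_R$. Hence \eqref{eq:occ} and the symmetry of $G$ prove (b).

By \eqref{eq:occ}, the left-hand side in (c) is $(\eta-\nu)(\psi)+(\nu-\eta)(u)$. The function $\gamma_t*u$ is $t^{-1/2}$-Lipschitz, so by \eqref{eq:split} this quantity is at most $(K_R+t^{-1/2})\W_1(\eta,\nu)+\nu(G_th)$. Let $\lambda$ be the restriction of $\nu$ to $\{G_t\nu\le1\}$. Then the mass of $\nu-\lambda$ and the energy $\lambda(G_t\lambda)$ are both at most $\cI_t(\nu)$. The kernel of $G_t$ is positive definite, because $\gamma_s=\gamma_{s/2}*\gamma_{s/2}$. Using $G_th\le1$, the Cauchy--Schwarz inequality and (a), we get
\[
\nu(G_th)\le\cI_t(\nu)+\lambda(G_t\lambda)^{1/2}\Big(\int h\,G_th\,dx\Big)^{1/2}\le\cI_t(\nu)+\sqrt{K_R\,\cI_t(\nu)}.\qedhere
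\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:corr}]
We use the following observation twice. Let $\rho_k\le\rho_k'$ be admissible for $B^k$, with $\rho_k'-\rho_k\to0$ in probability and $(B^k_{\rho'_k})_k$ uniformly integrable. Then $\E|B^k_{\rho_k'}-B^k_{\rho_k}|\to0$. Indeed, convergence in probability follows from the strong Markov property at $\rho_k$, and the variables $B^k_{\rho_k}=\E[B^k_{\rho'_k}\mid\cF_{\rho_k}]$ are uniformly integrable.

Let $\delta_k(R):=\sup_{h\in\cH_R}(m_{\sigma_k}(h)-m_{\mu^k,\nu^k}(h))\ge0$. In Lemma \ref{lem:occ}(c), let first $k\to\infty$ and then $t\downarrow0$. By \eqref{E} we get $\delta_k(R)\to0$ for every $R$. Choose $R_k\to\infty$ with $\delta_k(R_k)\to0$. By Doob's inequality, $\PP(\sigma_k^{R_k}<\sigma_k)\le\eta^k(|\cdot|)/R_k\to0$. Proposition \ref{prop:trunc} therefore provides stopping times $S_k\le\sigma_k$ with
\[
m_{S_k}\le m_{\mu^k,\nu^k}\qquad\text{and}\qquad\sigma_k-S_k\to0\ \text{in probability}.
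\]
By the observation, $\E|B^k_{\sigma_k}-B^k_{S_k}|\to0$.

By Lemma \ref{lem:rost}(a) there are embeddings $(B^k,\tau_k)$ of $(\mu^k,\nu^k)$ with $\tau_k\ge S_k$. By \eqref{eq:ito},
\[
\E\int_{S_k}^{\tau_k}w(B^k_t)\,dt=\nu^k(\phi)-\E\phi(B^k_{S_k})\le\W_1(\nu^k,\eta^k)+\E|B^k_{\sigma_k}-B^k_{S_k}|\longrightarrow0 .
\]
The variables $\sup_{t\le\tau_k}|B^k_t|$ are tight by Doob's inequality, and $w$ is bounded away from zero on balls. Hence $\tau_k-S_k\to0$ in probability, and the observation gives $\E|B^k_{\tau_k}-B^k_{S_k}|\to0$.
\end{proof}

\subsection{Proofs of the approximation and stability theorems}\label{sec:stab}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Both parts use the same construction. Let $(L,B,\tau)$ be a labelled embedding of $(\mu,\nu)$. Suppose that $X^k\sim\mu^k$ are measurable functions of $(B_0,L,\Theta)$ such that, for every bounded Lipschitz $b$,
\begin{equation}\label{eq:Xk}
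X^k\to B_0\quad\text{and}\quad\E[L(b)\mid X^k]\to L(b)\qquad\text{in }L^1 .
\end{equation}
Apply Theorem \ref{thm:corr} to $B^k:=B-B_0+X^k$ and $\sigma_k:=\tau$. We obtain $\pi^k:=\Law(X^k,B^k_{\tau_k})\in\Pi_B(\mu^k,\nu^k)$ with $B^k_{\tau_k}\to B_\tau$ in $L^1$. Since $\E[b(B_\tau)\mid B_0,L,\Theta]=L(b)$,
\[
\pi^k_{X^k}(b)=\E\big[b(B^k_{\tau_k})-b(B_\tau)\mid X^k\big]+\E[L(b)\mid X^k]\longrightarrow L(b)\quad\text{in }L^1 .
\]
Countably many such $b$ determine weak convergence. So $(X^k,\pi^k_{X^k})\to(B_0,L)$ in probability, and $J(\pi^k)\to\Law(B_0,L)$.

(a) Take an embedding inducing $\pi$, set $L=\pi_{B_0}$, and let $(X^k,B_0)$ be $\W_1$-optimal. For bounded continuous $a$ we have $\E|\E[a(B_0)\mid X^k]-a(B_0)|\le2\,\E|a(B_0)-a(X^k)|\to0$. By density the left-hand side tends to $0$ for every $a\in L^1(\mu)$. The choice $a(x)=\pi_x(b)$ gives \eqref{eq:Xk}.

(b) For $0<s<t$ the functions $(G_t-G_s)\nu^k$ converge uniformly to $(G_t-G_s)\nu$. Letting $s\downarrow0$, we find $\cI_t(\nu)\le\liminf_k\cI_t(\nu^k)$. Thus the constant sequence $\nu$ satisfies \eqref{E}, and it suffices to construct $X^n\sim\mu$ satisfying \eqref{eq:Xk}.

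Partition the complement of the set of atoms of $\mu$ into countably many Borel sets $A_i$ of diameter at most $1/n$. Partition $\cP(\R^d)$ into countably many Borel sets $H_j$ of diameter at most $1/n$ for the bounded Lipschitz metric. As $\mu$ has no atom in $A_i$, we can split $A_i$ into Borel sets $A_{ij}$ with $\mu(A_{ij})=\PP(B_0\in A_i,L\in H_j)$. On $\{B_0\in A_i,L\in H_j\}$, use $\Theta$ to draw $X^n$ from $\mu(\cdot\mid A_{ij})$. If $B_0$ is an atom, set $X^n=B_0$. Then $X^n\sim\mu$, $|X^n-B_0|\le1/n$, and $X^n$ a.s.\ determines the cell $H_j$ containing $L$. This implies \eqref{eq:Xk}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:full}]
By Lemma \ref{lem:comp} we have $\mu\le_B\nu$.

\emph{Upper bound.} Let $\pi\in\Pi_B(\mu,\nu)$. We find $\pi^k\in\Pi_B(\mu^k,\nu^k)$ with $J(\pi^k)(C)\to J(\pi)(C)$, which gives $\limsup_kV^B_C(\mu^k,\nu^k)\le V^B_C(\mu,\nu)$. Under (A) or (B), use Theorem \ref{thm:approx}(a) and apply Lemma \ref{lem:lsc} to $C$ and $-C$.

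Under (C), take $\pi^k\to\pi$ in total variation, as provided by the first assertion of Theorem \ref{thm:TV}. That assertion is proved in Subsection \ref{sec:TV} without using the present theorem. Put $\lambda^k=\mu^k\wedge\mu$. The measure $|\lambda^k\otimes\pi^k_x-\lambda^k\otimes\pi_x|$ is dominated by $\pi^k+\pi$ and its mass tends to $0$. As $g$ is uniformly integrable under $(\nu^k)$, we get $\int\|\pi^k_x-\pi_x\|_g\,\lambda^k(dx)\to0$. Let $X\sim\mu$ and $X^k\sim\mu^k$ be maximally coupled, so that $\lambda^k$ is the law of $X$ on $\{X^k=X\}$. Then $C(X^k,\pi^k_{X^k})\to C(X,\pi_X)$ in probability. By \eqref{eq:growth} this sequence is uniformly integrable, so the expectations converge.

\emph{Lower bound.} Let $\pi^k\in\Pi_B(\mu^k,\nu^k)$ be arbitrary, induced by embeddings $(B^k,\tau_k)$, and put $L^k=\pi^k_{B^k_0}$. By Lemma \ref{lem:comp}, every subsequence has a further subsequence along which $(L^k,B^k,\tau_k)$ converges in law to a labelled embedding $(L,B,\tau)$ of $(\mu,\nu)$. Along it, $\pi^k\to\pi:=\Law(B_0,B_\tau)$ and $J(\pi^k)\to\Law(B_0,L)$. Since $\E L=\nu$, Lemma \ref{lem:lsc} applies in all three cases and yields
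\begin{equation}\label{eq:lower}
\liminf_kJ(\pi^k)(C)\ge\E\,C(B_0,L).
\end{equation}
If $C$ is convex at every $x$, Jensen's inequality conditionally on $B_0$ gives
\begin{equation}\label{eq:jensen}
\E\,C(B_0,L)\ge J(\pi)(C)\ge V^B_C(\mu,\nu).
\end{equation}
Applied to constant marginals and a minimising sequence, this proves the existence of minimisers. Applied to $\pi^{k,*}$ and combined with the upper bound, it proves \eqref{eq:values} and the optimality of accumulation points, with equality in \eqref{eq:jensen}. In the strictly convex case the minimiser is unique, because $\Pi_B(\mu,\nu)$ is convex. Equality in \eqref{eq:jensen} then forces $L=\pi_{B_0}$, so that $J(\pi^{k,*})\to J(\pi)$.

Finally, assume (A) or (B), with convexity only at the atoms of $\mu$. Let $L'=\pi_{B_0}$ if $B_0$ is an atom and $L'=L$ otherwise. Then $(L',B,\tau)$ is a labelled embedding, and $\E\,C(B_0,L)\ge\E\,C(B_0,L')$ by Jensen's inequality. By Theorem \ref{thm:approx}(b) and Lemma \ref{lem:lsc}, there are $\pi^n\in\Pi_B(\mu,\nu)$ with $\E\,C(B_0,L')=\lim_nJ(\pi^n)(C)\ge V^B_C(\mu,\nu)$. Using \eqref{eq:lower} for $1/k$-optimal couplings, we obtain \eqref{eq:values}.
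\end{proof}

\subsection{Proof of the approximation in total variation}\label{sec:TV}

\begin{proof}[Proof of Theorem \ref{thm:TV}]
It suffices to prove the first assertion. The second then follows by uniform integrability, and the third is case (C) of Theorem \ref{thm:full}. The idea is to construct embeddings of $(\mu^k,\nu^k)$ which, with high probability, do not stop before a given embedding of $\pi$.

\emph{Step 1: removal of the polar part.} Let $N_0$ be a polar set of maximal $\nu$-mass. For any embedding, the event $\{B_\tau\in N_0\}$ a.s.\ equals $\{\tau=0,B_0\in N_0\}\in\cF_0$. If $\nu(N_0)=1$, every choice of $\pi^k$ therefore converges in total variation to the identity coupling $\pi$. Otherwise we condition on the complement of this event. This shows that the elements of $\Pi_B(\mu,\nu)$ are the mixtures of the identity coupling of $\nu|_{N_0}$ with a Brownian coupling between the normalisations of $\mu-\nu|_{N_0}$ and $\nu-\nu|_{N_0}$. The same holds for $(\mu^k,\nu^k)$ with the same $N_0$ and large $k$, and the reduced marginals still converge in total variation and in $\cP^1(\R^d)$. So we may assume that $\nu$ charges no polar set. Then \eqref{E} holds by Proposition \ref{prop:criteria}(c).

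\emph{Step 2: a barrier common to all embeddings.} Let $m=m_{\mu,\nu}$. The set $N:=\{Gm+G\mu+G\nu=\infty\}$ is polar by Lemma \ref{lem:occ}(b) and (P2). Outside $N$ put $\bar m:=Gm+G\mu-G\nu$, which is a density of $m$. By (P2), $t\mapsto\bar m(B_t)$ is a.s.\ continuous on $(0,\infty)$, and also at $0$ if $B_0\notin N$. Define
\[
A:=\{x\notin N\colon\bar m(x)\le0\},\qquad\zeta:=\inf\{t\ge0\colon B_t\in A\}.
\]
We claim that every embedding $(B,\sigma)$ of $(\mu,\nu)$ satisfies, almost surely,
\begin{equation}\label{eq:barrier}
\sigma\le\zeta\qquad\text{and}\qquad\{\sigma=\zeta\}=\{B_\sigma\in A\}.
\end{equation}
Let $\rho$ be a stopping time with $B_\rho\in A$ and $|B_\rho|<R$ on $\{\rho<\infty\}$. For $\epsilon>0$ set
\[
h_n:=n\1_{\{x\in D_R\setminus N\colon\bar m(x)<\epsilon\}},\qquad u_n(x):=1-\E_x\int_0^\infty e^{-t-\int_0^th_n(B_s)\,ds}\,dt\in[0,1].
\]
By the Feynman--Kac formula, $u_n=G(h_n(1-u_n))$. So $h_n(1-u_n)\in\cH_R$, and \eqref{eq:dynkin} and Lemma \ref{lem:occ}(a) give
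\[
\E\Big[\big(u_n(B_\rho)-e^{-(\sigma-\rho)}\big)\1_{\{\rho<\sigma\}}\Big]\le\int h_n(1-u_n)\,\bar m\,dx\le\epsilon K_R .
\]
By continuity, the path stays in $\{h_1=1\}$ during a time interval following $\rho$. The strong Markov property thus gives $u_n(B_\rho)\uparrow1$ a.s.\ on $\{\rho<\infty\}$. Letting $n\to\infty$ and then $\epsilon\downarrow0$, we obtain $\sigma\le\rho$ a.s.

Letting $R\to\infty$, we conclude that $\sigma\le\rho$ whenever $B_\rho\in A$ on $\{\rho<\infty\}$. This applies to the time which is $0$ on $\{B_0\in A\}$ and infinite otherwise. By continuity it also applies to $\inf\{t\ge s\colon B_t\in A\}$ for rational $s>0$. Hence $\sigma\le\zeta$, with equality if $B_\sigma\in A$. If $B_\sigma\notin A$, then a.s.\ $B_\sigma\notin N$ and $\bar m(B_\sigma)>0$, so $\zeta>\sigma$ by continuity. This proves \eqref{eq:barrier}.

\emph{Step 3: a delayed embedding.} Let $(B,\tau)$ induce $\pi$ and fix $\epsilon\in(0,1)$. We construct an embedding $(B,\tau')$ of $(\mu,\nu)$ with
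\begin{equation}\label{eq:delay}
\PP(\tau'\le\tau,\ \tau'<\zeta)\le2\epsilon .
\end{equation}
As $s\downarrow0$, the sets $O_s:=\{x\notin N\colon e^sG_s\nu(x)<\epsilon\bar m(x)\}$ increase to the complement of $A\cup N$. By \eqref{eq:barrier} we can fix $s$ with $\PP(\tau<\zeta,B_\tau\notin O_s)\le\epsilon$. Put
\[
\tau^+:=(\tau+s)\wedge\inf\{t\ge\tau\colon B_t\notin O_s\}.
\]
This time is admissible, since $\tau+s$ is. By (P2) and \eqref{eq:split}, $\tau^+>\tau$ on $\{B_\tau\in O_s\}$. The measure $m_{\tau^+}-m_\tau$ is carried by $O_s$ and has a density bounded by $\int_0^s\gamma_t*\nu\,dt\le e^sG_s\nu$. Hence $m_{\tau^+}\le(1+\epsilon)m$, and $S:=\tau^+\1_{\{\Theta>\epsilon\}}$ satisfies $m_S\le m$. Lemma \ref{lem:rost}(a) extends $S$ to an embedding $\tau'$ of $(\mu,\nu)$. The event in \eqref{eq:delay} is a.s.\ contained in $\{\Theta\le\epsilon\}\cup\{\tau<\zeta,B_\tau\notin O_s\}$, which gives the bound.

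\emph{Step 4: passage to the perturbed marginals.} Choose $\cF_0$-measurable $X^k\sim\mu^k$ with $\PP(X^k\ne B_0)\to0$. By uniform integrability, $X^k\to B_0$ in $L^1$. Put $B^k:=B-B_0+X^k$, so that $\PP(B^k=B)\to1$. Theorem \ref{thm:corr} with $\sigma_k=\tau'$ yields embeddings $(B^k,\tau_k)$ of $(\mu^k,\nu^k)$ with $\tau_k\to\tau'$ in probability. Therefore
\[
\PP(\tau'>\tau,\ \tau_k<\tau)\to0\qquad\text{and}\qquad\PP(\tau'<\zeta,\ B^k_{\tau_k}\in A)\to0 .
\]
On the other hand, $\PP(B^k_{\tau_k}\in A)=\nu^k(A)\to\nu(A)=\PP(\tau'=\zeta)$ by \eqref{eq:barrier}. It follows that $\PP(\tau'=\zeta,B^k_{\tau_k}\notin A)\to0$. If $B^k=B$ and $B_{\tau_k}\in A$, then $\tau_k\ge\zeta\ge\tau$. So $\PP(\tau'=\zeta,\tau_k<\tau)\to0$ as well, and \eqref{eq:delay} gives
\[
\limsup_k\PP(\tau_k<\tau)\le2\epsilon .
\]
Let $S_k:=\tau\wedge\tau_k$ and $\eta^k:=\Law(B^k_{S_k})\le_B\nu^k$. We have $(B^k_0,B^k_{S_k})=(B_0,B_\tau)$ outside an event of probability at most $2\epsilon+o(1)$. In particular $\TV(\eta^k,\nu^k)\le2\epsilon+o(1)$. By Lemmas \ref{lem:rost}(b) and \ref{lem:basic}(c), $S_k$ extends to an embedding of $(\mu^k,\nu^k)$ whose terminal value differs from $B^k_{S_k}$ with probability at most $2\epsilon+o(1)$. The induced coupling $\pi^k$ satisfies $\limsup_k\TV(\pi^k,\pi)\le4\epsilon$. A diagonal argument in $\epsilon$ finishes the proof.
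\end{proof}

\subsection{Proof of necessity}\label{sec:nec}

We first show that there is a Brownian coupling which admits only non-randomised embeddings. We then show that approximating such an embedding forces \eqref{E}. Call a stopping time \emph{natural} if it is a stopping time of the usual augmentation of the filtration generated by $B$.

\begin{lemma}\label{lem:generic}
Let $d,\mu,\nu$ be as in Theorem \ref{thm:nec}. There is $\pi\in\Pi_B(\mu,\nu)$ such that, in every embedding $(B,\tau)$ inducing $\pi$, the time $\tau$ is natural and a.s.\ positive.
\end{lemma}

\begin{proof}
By assumption there is an embedding $(B,\tau_0)$ of $(\mu,\nu)$ with $\tau_0>0$. Thus $\nu$ charges no polar set, and the constant sequence $\nu$ satisfies \eqref{E} by Proposition \ref{prop:criteria}(c). We apply Baire's theorem in $\Pi_B(\mu,\nu)$, which is weakly compact by Lemma \ref{lem:comp}.

The couplings which do not charge the diagonal form a $G_\delta$ set, because the mass of a closed set is upper semicontinuous. We check that this set is dense. Let $\pi\in\Pi_B(\mu,\nu)$ and $S_n:=\tau_0\wedge\frac1n$. The laws $\mu^n$ of $B_{S_n}$ satisfy $\mu^n\le_B\nu$ and converge to $\mu$ in $\cP^1(\R^d)$. By Theorem \ref{thm:approx}(a) and Lemma \ref{lem:basic}(c), there are embeddings $\tau_n\ge S_n>0$ of $(\mu,\nu)$ with $\Law(B_{S_n},B_{\tau_n})\to\pi$. Then also $\Law(B_0,B_{\tau_n})\to\pi$. These couplings do not charge the diagonal, since Brownian motion in dimension $d\ge2$ never returns to its starting point.

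Next let $F(s)=\sqrt{1+s^2}$ and $\Gamma(\pi):=\int F(\pi_x(\phi))\,\mu(dx)$. By \eqref{eq:lower} and \eqref{eq:jensen}, $\Gamma$ is lower semicontinuous on $\Pi_B(\mu,\nu)$, so its continuity points form a dense $G_\delta$ set. Choose a continuity point $\pi$ which does not charge the diagonal.

Let $(B,\tau)$ induce $\pi$. Then $\tau>0$ a.s. Being natural is a property of the law of $(B,\tau)$, so we may assume that $\tau=T(\Theta,B)$ as in Lemma \ref{lem:basic}(b). Take the label $L:=\Law(B_\tau\mid B_0,\Theta)$. As $\mu$ has no atoms, Theorem \ref{thm:approx}(b) gives $\pi^n\in\Pi_B(\mu,\nu)$ with $J(\pi^n)\to\Law(B_0,L)$. In particular $\pi^n\to\pi$ weakly. With Lemma \ref{lem:lsc} we obtain
\[
\E F\big(\E[L(\phi)\mid B_0]\big)=\Gamma(\pi)=\lim_n\Gamma(\pi^n)=\E F(L(\phi)).
\]
By strict convexity of $F$, the variable $L(\phi)$ is a function of $B_0$, hence independent of $\Theta$. It\^o's formula gives $L(\phi)=\phi(B_0)+\E[\int_0^\tau w(B_t)\,dt\mid B_0,\Theta]$. Conditioning on $\Theta$, we see that $\theta\mapsto\E\int_0^{T(\theta,B)}w(B_t)\,dt$ is a.e.\ equal to a finite constant. Since $w>0$ and $T$ is nondecreasing in $\theta$, we get $\tau=T(\frac12,B)$ a.s., which is natural.
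\end{proof}

\begin{lemma}\label{lem:natural}
Let $\mu^k\to\mu$ and $\nu^k\to\nu$ in $\cP^1(\R^d)$. If embeddings $(B^k,\tau_k)$ of $(\mu^k,\nu^k)$ converge in law to an embedding $(B,\tau)$ with $\tau$ natural and a.s.\ positive, then \eqref{E} holds.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:basic}(b) we may realise all embeddings in one filtration, with $B^k=B-B_0+X^k$ and $\cF_0$-measurable $X^k\to B_0$ in $L^1$. Then $(B,\tau_k)\to(B,\tau)$ in law. As $\tau$ is a limit in probability of continuous functions of $B$, this implies $\tau_k\to\tau$ in probability.

By (P2), the processes
\[
U^k_r:=e^{-r}G\nu^k(B^k_r),\qquad U_r:=e^{-r}G\nu(B_r),\qquad r>0,
\]
are continuous nonnegative supermartingales. The density of $B_r-B_0$ is at most $\gamma_r(0)$, so for each $r>0$
\begin{equation}\label{eq:Uconv}
\E|U^k_r-U_r|\le\gamma_r(0)\,\|\nabla\kappa\|_1\big(\W_1(\nu^k,\nu)+\E|X^k-B_0|\big)\longrightarrow0 .
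\end{equation}
Fix $\epsilon>0$, choose $0<s<M$ with $\PP(s<\tau<M)>1-\epsilon$, and put $\ell:=\gamma_s(0)/\epsilon$.

Natural stopping times are predictable \cite[Section V.3]{RY}, so there are stopping times $\rho_n<\tau$ increasing to $\tau$. Choose meshes $\delta_n\to0$ with $\PP(\rho_n+\delta_n<\tau)\to1$. Let $\alpha_n$ and $\beta_n$ be the first points of $\delta_n\mathbb N$ strictly after $\rho_n$ and $\tau$ respectively, projected onto $[s,M]$. These stopping times take finitely many values, satisfy $\alpha_n\le\beta_n$, and converge to $(\tau\vee s)\wedge M$. By continuity of $U$ and bounded convergence, we can fix $n$ and $t>0$ such that $\alpha=\alpha_n$ and $\beta=\beta_n$ satisfy
\begin{equation}\label{eq:sandwich}
\PP(\alpha<\tau<\beta)>1-\epsilon,\qquad\E[U_\alpha\wedge\ell-U_{\beta+t}\wedge\ell]\le\epsilon e^{-M}.
\end{equation}

Let $\sigma_k:=(\tau_k\vee\alpha)\wedge\beta$. Then $\limsup_k\PP(\sigma_k\ne\tau_k)\le\epsilon$ and $\PP(U^k_{\sigma_k}>\ell)\le\E U^k_s/\ell\le\epsilon$. By \eqref{eq:split} and the strong Markov property,
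\[
e^{-\sigma_k}G_t\nu^k(B^k_{\sigma_k})=U^k_{\sigma_k}-\E[U^k_{\sigma_k+t}\mid\cF_{\sigma_k}].
\]
On $\{U^k_{\sigma_k}\le\ell\}$ the right-hand side is at most $U^k_{\sigma_k}\wedge\ell-\E[U^k_{\sigma_k+t}\wedge\ell\mid\cF_{\sigma_k}]$. Since $U^k\wedge\ell$ is a supermartingale, the latter variable is nonnegative everywhere, and its mean is at most $\E[U^k_\alpha\wedge\ell-U^k_{\beta+t}\wedge\ell]$. Hence
\[
\cI_t(\nu^k)=\E\big[1\wedge G_t\nu^k(B^k_{\tau_k})\big]\le\PP(\sigma_k\ne\tau_k)+\epsilon+e^M\,\E[U^k_\alpha\wedge\ell-U^k_{\beta+t}\wedge\ell].
\]
As $\alpha$ and $\beta$ take finitely many values, \eqref{eq:Uconv} and \eqref{eq:sandwich} give $\limsup_k\cI_t(\nu^k)\le3\epsilon$. This proves \eqref{E}, because $\cI_t$ is nondecreasing in $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
Theorems \ref{thm:approx}(a) and \ref{thm:main} show that (i) implies (ii) and (iii). Clearly (iii) implies (iv), and (ii) implies (iv) by Lemma \ref{lem:comp}.

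Assume (iv) and suppose that \eqref{E} fails. By monotonicity in $t$, we may pass to a subsequence along which $\liminf_k\cI_t(\nu^k)\ge a>0$ for all $t>0$. The sets $\Pi_B(\mu^k,\nu^k)$ are convex and compact, and they lie in one weakly compact set. Along a further subsequence they converge in the Hausdorff sense to a convex compact set $\mathcal K$, and $\mathcal K\subset\Pi_B(\mu,\nu)$ by Lemma \ref{lem:comp}. By (iv), $\min_{\pi\in\mathcal K}\pi(c)=V^B_c(\mu,\nu)$ for all bounded Lipschitz $c$. The Hahn--Banach theorem gives $\mathcal K=\Pi_B(\mu,\nu)$.

In particular, the coupling $\pi$ of Lemma \ref{lem:generic} is a weak limit of couplings $\pi^k\in\Pi_B(\mu^k,\nu^k)$. By Lemma \ref{lem:comp}, embeddings inducing the $\pi^k$ converge along a subsequence to an embedding inducing $\pi$. By Lemma \ref{lem:natural}, \eqref{E} holds along that subsequence, which is a contradiction.
\end{proof}

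\appendix
\section{Appendix}

\subsection{Basic properties of embeddings}

The three lemmas below are versions of known results. The first two go back to Baxter and Chacon \cite{BC77}, see also \cite{BCH}. The third is a form of the embedding theorems of Rost \cite{Ro} and of Baxter and Chacon \cite{BC74}. We give proofs which cover all dimensions under a first moment assumption.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item If $m_\tau(w)<\infty$, then $\tau<\infty$ a.s.\ and $\E\phi(B_\tau)\le\E\phi(B_0)+m_\tau(w)$. A stopping time is admissible if and only if $m_\tau(w)<\infty$ and equality holds. In that case \eqref{eq:ito} holds.
\item Let $(B,\tau)$ be an embedding. There is a Borel map $T:(0,1)\times C(\R_+,\R^d)\to[0,\infty]$, nondecreasing in the first variable, with the following property. For every Brownian motion $B'$ with the same initial law as $B$, each $T(\theta,B')$ is a natural stopping time, and $(B',T(\Theta,B'))$ is an embedding with the same law as $(B,\tau)$.
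\item If $S$ is admissible and $\pi\in\Pi_B(\Law(B_S),\nu)$, there is an admissible $\tau\ge S$ with $(B_S,B_\tau)\sim\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) It\^o's formula gives $\E\phi(B_{t\wedge\tau})=\E\phi(B_0)+m_{t\wedge\tau}(w)$. If $m_\tau(w)<\infty$, the stopped martingale is bounded in $L^1$ and converges a.s., which forces $\tau<\infty$. The inequality is Fatou's lemma. By Scheff\'e's lemma, equality is equivalent to uniform integrability. Conversely, admissibility implies $m_\tau(w)<\infty$ by the same identity. For \eqref{eq:ito}, apply It\^o's formula to $\psi$ and let $t\to\infty$.

(b) Let $F_t(B)$ be a regular version of $\PP(\tau\le t\mid B)$. The increments of $B$ after $t$ are independent of $\cF_t$, so $F_t(B)$ is a.s.\ a function of $(B_s)_{s\le t}$. Take $T(\theta,\cdot):=\inf\{t\colon F_t\ge\theta\}$.

(c) Apply (b) to the Brownian motion $B_{S+\cdot}$ and set $\tau:=S+T(\Theta,B_{S+\cdot})$. The equalities in (a) for the two pieces add up, so $\tau$ is admissible.
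\end{proof}

\begin{lemma}\label{lem:comp}
Let $(L^k,B^k,\tau_k)$ be labelled embeddings of $(\mu^k,\nu^k)$, where $\mu^k\to\mu$ and $\nu^k\to\nu$ in $\cP^1(\R^d)$. Their laws on $\cP(\R^d)\times C(\R_+,\R^d)\times\R_+$ are tight, and every accumulation point is the law of a labelled embedding of $(\mu,\nu)$. Moreover $\Pi_B(\mu,\nu)$ is convex and weakly compact.
\end{lemma}

\begin{proof}
The $B^k$ are tight, and so are the $L^k$ because their means $\nu^k$ are. Doob's inequality gives $\PP(\tau_k>t)\le\nu^k(|\cdot|)/R+\gamma_t(D_{2R})$, so the $\tau_k$ are tight. Let $(L,B,\tau)$ be a limit in law along a subsequence. Then $B_0\sim\mu$ and $B_\tau\sim\nu$.

The independence of $B^k_{t+\cdot}-B^k_t$ from $(L^k,B^k_{\cdot\wedge t},\tau_k\wedge t)$ passes to the limit. Hence $B$ is a Brownian motion, and $\tau$ a stopping time, in the usual augmentation of the filtration generated by $(L,B_t,\tau\wedge t)$. Uniform integrability follows from
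\[
\E(|B_{t\wedge\tau}|-R)^+\le\liminf_k\E(|B^k_{t\wedge\tau_k}|-R)^+\le\nu\big((|\cdot|-R)^+\big).
\]
The identities $\E[a(B^k_0,L^k)(b(B^k_{\tau_k})-L^k(b))]=0$, for bounded continuous $a$ and $b$, also pass to the limit, so $L$ is a label. Compactness of $\Pi_B(\mu,\nu)$ is the case of constant marginals. Convexity follows by choosing between two embeddings with a coin tossed at time $0$.
\end{proof}

\begin{lemma}\label{lem:rost}
Let $\eta,\nu\in\cP^1(\R^d)$. If a measure $n\ge0$ satisfies $n(w)<\infty$ and $n(\frac12\Delta\psi)=\nu(\psi)-\eta(\psi)$ for all $\psi\in\mathcal T$, then $\eta\le_B\nu$. In particular:
\begin{enumerate}[(a)]
\item if $B_0\sim\mu\le_B\nu$ and $S$ is admissible with $m_S\le m_{\mu,\nu}$, there is an embedding $(B,\tau)$ of $(\mu,\nu)$ with $\tau\ge S$;
\item if $\eta\le_B\nu$, there is $\pi\in\Pi_B(\eta,\nu)$ with $\pi(\{x\ne y\})\le\TV(\eta,\nu)$.
\end{enumerate}
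\end{lemma}

\begin{proof}
If $n=0$ then $\eta=\nu$, so assume $n\ne0$. Let a subscript $\epsilon$ denote convolution with $\gamma_\epsilon$. The functions $\gamma_\epsilon(y-\cdot)$ belong to $\mathcal T$. So does $\phi_\epsilon$, because $w$ is comparable to a power of $\phi$ and hence $w_\epsilon/w$ is bounded. Therefore the smooth positive function $n_\epsilon$ satisfies
\[
\tfrac12\Delta n_\epsilon=\nu_\epsilon-\eta_\epsilon,\qquad n_\epsilon(w)=\nu_\epsilon(\phi)-\eta_\epsilon(\phi).
\]
Put $v:=\nu_\epsilon/n_\epsilon$ and $Z_t:=\exp(-\int_0^tv(B_s)\,ds)$. Let $B_0\sim\eta_\epsilon$ and $\tau:=\inf\{t\colon Z_t\le\Theta\}$. By symmetry of the Feynman--Kac semigroup, $m_\tau$ has the density $q(y)=\E_y\int_0^\infty Z_t\,\eta_\epsilon(B_t)\,dt$. By It\^o's formula, $Z_tn_\epsilon(B_t)+\int_0^tZ_s\eta_\epsilon(B_s)\,ds$ is a nonnegative local martingale, whence $q\le n_\epsilon$. Thus $m_\tau(w)\le\nu_\epsilon(\phi)-\eta_\epsilon(\phi)$, and $\tau<\infty$ by Lemma \ref{lem:basic}(a).

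The law of $B_\tau$ has the density $vq\le\nu_\epsilon$. Both sides are probability densities, so $B_\tau\sim\nu_\epsilon$. The inequality in Lemma \ref{lem:basic}(a) is then an equality, and $\tau$ is admissible. We have shown $\eta_\epsilon\le_B\nu_\epsilon$, and Lemma \ref{lem:comp} gives $\eta\le_B\nu$.

For (a), take $n=m_{\mu,\nu}-m_S$ and $\eta=\Law(B_S)$, and use Lemma \ref{lem:basic}(c). For (b), let $a=\TV(\eta,\nu)>0$. The measure $n=m_{\eta,\nu}/a$ shows that $(\eta-\nu)^+/a\le_B(\nu-\eta)^+/a$. Mix a Brownian coupling of this pair with the identity coupling of $\eta\wedge\nu$.
\end{proof}

\subsection{Criteria for the condition}

\begin{proof}[Proof of Proposition \ref{prop:criteria}]
(a) For $d=1$ we have $G_t\nu^k\le\int_0^t(2\pi s)^{-1/2}ds\le\sqrt t$.

(b) Integrating over the level sets of $\gamma_s$ gives $\gamma_s*\nu^k\le K's^{(a-d)/2}$, with $K'$ independent of $k$. This is integrable at $s=0$.

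(c) The parts of the $\nu^k$ which are singular to $\nu$ live on a common $\nu$-null set, so their masses tend to $0$. The densities of the remaining parts are uniformly $\nu$-integrable by the Vitali--Hahn--Saks theorem. Given $\epsilon>0$, there is thus $M$ with $\limsup_k(\nu^k-M\nu)^+(\R^d)\le\epsilon$. By (P2), $G\nu<\infty$ holds $\nu$-a.e. So for small $t$ the set $H:=\{G_t\nu\le\epsilon/M\}$ satisfies $\nu(H^c)\le\epsilon/M$. It is closed, as $G_t\nu$ is lower semicontinuous. Put $\lambda^k:=(\nu^k\wedge M\nu)|_H$. Then $G_t\lambda^k\le\epsilon$ on $H$, hence $G_t\lambda^k\le Q_d\,\epsilon$ everywhere by (P3). By symmetry of $G_t$,
\[
\cI_t(\nu^k)\le(\nu^k-\lambda^k)(\R^d)+\nu^k(G_t\lambda^k)\le(2+Q_d)\epsilon+o(1).
\]

(d) By tightness and the Dunford--Pettis theorem, the densities converge weakly in $L^1(\R^d)$. So $\nu^k\to\nu$ strongly and $\nu$ is absolutely continuous. Polar sets are Lebesgue-null, and (c) applies.
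\end{proof}

\begin{thebibliography}{99}
\bibitem{ABP} B. Acciaio, M. Beiglb\"ock, G. Pammer. Weak transport for non-convex costs and model-independence in a fixed-income market. \emph{Math. Finance} 31, 2021.
\bibitem{AH} D. R. Adams, L. I. Hedberg. \emph{Function Spaces and Potential Theory}. Springer, 1996.
\bibitem{BP} J. Backhoff-Veraguas, G. Pammer. Stability of martingale optimal transport and weak optimal transport. \emph{Ann. Appl. Probab.} 32, 2022.
\bibitem{BC74} J. R. Baxter, R. V. Chacon. Potentials of stopped distributions. \emph{Illinois J. Math.} 18, 1974.
\bibitem{BC77} J. R. Baxter, R. V. Chacon. Compactness of stopping times. \emph{Z. Wahrsch. Verw. Gebiete} 40, 1977.
\bibitem{BCJ} J. R. Baxter, R. V. Chacon, N. C. Jain. Weak limits of stopped diffusions. \emph{Trans. Amer. Math. Soc.} 293, 1986.
\bibitem{BCH} M. Beiglb\"ock, A. M. G. Cox, M. Huesmann. Optimal transport and Skorokhod embedding. \emph{Invent. Math.} 208, 2017.
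\bibitem{BHP} M. Beiglb\"ock, M. Hasenbichler, G. Pammer. Bass martingales need not stretch. arXiv:2611.06758, 2026.
\bibitem{BJMPa} M. Beiglb\"ock, B. Jourdain, W. Margheriti, G. Pammer. Approximation of martingale couplings on the line in the adapted weak topology. \emph{Probab. Theory Related Fields} 183, 2022.
\bibitem{BJMP} M. Beiglb\"ock, B. Jourdain, W. Margheriti, G. Pammer. Stability of the weak martingale optimal transport problem. \emph{Ann. Appl. Probab.} 33, 2023. Numbering as in arXiv:2109.06322.
\bibitem{BJ} M. Br\"uckerhoff, N. Juillet. Instability of martingale optimal transport in dimension $d\ge2$. \emph{Electron. Commun. Probab.} 27, 2022.
\bibitem{CM} D. Cioranescu, F. Murat. A strange term coming from nowhere. In \emph{Topics in the Mathematical Modelling of Composite Materials}. Birkh\"auser, 1997.
\bibitem{DGN} S. Deng, G. Guo, D. Norgilas. Stability of supermartingale optimal transport problems. arXiv:2603.27940, 2026.
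\bibitem{Do} J. L. Doob. \emph{Classical Potential Theory and Its Probabilistic Counterpart}. Springer, 1984.
\bibitem{Er} E. Ercan. Vector balancing in convex order. arXiv:2609.38228, 2026.
\bibitem{Fan} K. Fan. Minimax theorems. \emph{Proc. Nat. Acad. Sci. U.S.A.} 39, 1953.
\bibitem{GKL} N. Ghoussoub, Y.-H. Kim, T. Lim. Optimal Brownian stopping when the source and target are radially symmetric distributions. \emph{SIAM J. Control Optim.} 58, 2020.
\bibitem{GKP} N. Ghoussoub, Y.-H. Kim, A. Z. Palmer. A solution to the Monge transport problem for Brownian martingales. \emph{Ann. Probab.} 49, 2021.
\bibitem{GRST} N. Gozlan, C. Roberto, P.-M. Samson, P. Tetali. Kantorovich duality for general transport costs and applications. \emph{J. Funct. Anal.} 273, 2017.
\bibitem{JP} B. Jourdain, G. Pammer. An extension of martingale transport and stability in robust finance. \emph{Electron. J. Probab.} 29, 2024. Numbering as in arXiv:2304.09551.
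\bibitem{MW} F. Mattesini, J. Wiesel. On the continuity of martingale optimal transport in higher dimensions. arXiv:2611.16429, 2026.
\bibitem{Ob} J. Ob{\l}\'oj. The Skorokhod embedding problem and its offspring. \emph{Probab. Surv.} 1, 2004.
\bibitem{PS} S. C. Port, C. J. Stone. \emph{Brownian Motion and Classical Potential Theory}. Academic Press, 1978.
\bibitem{RY} D. Revuz, M. Yor. \emph{Continuous Martingales and Brownian Motion}. Third edition, Springer, 1999.
\bibitem{Ro} H. Rost. The stopping distributions of a Markov process. \emph{Invent. Math.} 14, 1971.
\bibitem{Wi} J. Wiesel. Continuity of the martingale optimal transport problem on the real line. \emph{Ann. Appl. Probab.} 33, 2023.
\end{thebibliography}
\end{document}
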